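# Sharp error exponents for ordinal unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal unfolding, individuals and objects are unknown points of $\mathbb R^d$. Each individual ranks the objects by distance, and all the points must be recovered from these rankings. Arias-Castro, Berenfeld and Kane showed that the problem is well posed in the large-sample limit, and left its error rates open.

We determine the worst-case exponents for every $d\ge2$ when both samples are $\alpha$-dense in a convex body. Individuals are determined to within $\Theta(\alpha)$. Objects are determined much more precisely, to within $O(\alpha^{2d/(d+1)})$, and this exponent cannot be improved even on a regular simplex. As a corollary, ordinal embedding from triplet comparisons has maximum error $O(\alpha^{2d/(d+1)})$, improving the known bound $O(\alpha^{1/2})$.

The matching lower bound comes from a new geometric construction. We build two $\delta$-dense subsets of the sphere $\mathbb S^d$ such that every inner product between them has absolute value at least $\delta^{2d/(d+1)+o(1)}$.

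## 1 Introduction

We study how accurately preference rankings determine a latent representation. In the ideal-point model [Coo50, BH60], each individual is a point in space, each object is another, and individuals prefer nearer objects. The individuals may be consumers ranking products or voters ranking candidates. Recovering both sets of points from the rankings is called *ordinal internal unfolding*.

Finitely many rankings leave room for the points to move. The basic question is how quickly this room shrinks as the sample fills its domain. Following [AC17, EJ19], we measure the sample by its Hausdorff distance $\alpha$ from the domain and assume nothing else about its placement.

For unfolding, Arias-Castro, Berenfeld and Kane [ABK23] established identifiability in the limit. In their concluding section they single out error rates as an open problem, for which they saw no clear approach.

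More is known about *triplet embedding*, the special case in which the individuals and objects coincide. Arias-Castro [AC17] obtained error $O(\alpha^{1/2})$ from triplets, and $O(\alpha)$ when all pairs of distances can be compared. Ellenberg and Jain [EJ19] showed that the triplet rate on the line is $\alpha^{1+o(1)}$. In higher dimensions they gave a lower bound of $\alpha^{2d+o(1)}$ and asked whether the rate improves with $d$.

The two kinds of points are constrained differently. An individual is constrained only by its own ranking, and objects lying on concentric spheres let it move by about $\alpha$. An object appears in every ranking. Moving it shifts its bisector with each other object, and none of these bisectors may cross an individual. We must therefore understand how far a dense set of points can stay from a dense set of hyperplanes. We show that the answer is $\alpha^{2d/(d+1)+o(1)}$.

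**Our Contributions.** We prove error bounds for every solution of the unfolding problem, with no initialization or non-degeneracy assumption on the solution. We match the bound for individuals up to a constant on every convex body. We match the exponent for objects on every convex body with an acute vertex. For triplet embedding we place the exponent between $2-\frac2{d+1}$ and $2$. Thus it exceeds the one-dimensional exponent for all $d\ge2$, but stays bounded as $d$ grows.

We do not determine the exact exponent for triplet embedding, or for objects in particular bodies such as the ball or cube. In these cases it lies in the interval above. Our results concern what the rankings determine, and we give no efficient algorithm.

**Paper Organization.** Section 2 sets up the problem and Section 3 summarizes the results. Sections 4 and 5 prove the upper and lower bounds. Further related work and deferred proofs are in the appendices.

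## 2 Problem formulation

Fix $d\ge2$ and a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. A *configuration* consists of finitely many individuals $x_i$ and objects $y_j$. It is *$\alpha$-dense* if it lies in $\Omega$ and each point of $\Omega$ is within $\alpha$ of an individual and within $\alpha$ of an object. A *similarity* is a rigid motion, possibly with reflection, composed with a positive scaling. Positive constants $c,C$ may change between occurrences and never depend on $\alpha$.

**Rankings.** The margin by which $x$ prefers $y$ to $y_0$ is
$$G(x,y_0,y)=|x-y_0|^2-|x-y|^2 .$$
A configuration $(x_i'),(y_j')$ anywhere in $\mathbb R^d$ is *equivalent* to the given one if $G(x_i',y_j',y_k')$ and $G(x_i,y_j,y_k)$ have the same sign for all $i,j,k$.

If $x'=x+ru$, $y_0'=y_0+rv_0$ and $y'=y+rv$, then
$$G(x',y_0',y')=G(x,y_0,y)+2r\big[u\cdot(y'-y_0')+v\cdot(x-y)-v_0\cdot(x-y_0)\big]+r^2(|v_0|^2-|v|^2).\tag{1}$$

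**Problem Statement.** We wish to determine the worst-case errors
$$\mathcal E_{\rm obj}(\alpha)=\sup\,\inf_S\,\max_j|Sy_j'-y_j|,\qquad \mathcal E_{\rm ind}(\alpha)=\sup\,\inf_S\,\max_i|Sx_i'-x_i|.$$
The supremum is over $\alpha$-dense configurations and all configurations equivalent to them. The infimum is over similarities. We write
$$t_\alpha=\alpha^{2d/(d+1)}.$$

## 3 Main results

Our upper and lower bounds combine as follows.

**Theorem 1 (Informal).** *On every convex body, $\mathcal E_{\rm ind}(\alpha)=\Theta(\alpha)$ and $\mathcal E_{\rm obj}(\alpha)=O(t_\alpha)$. On a regular simplex, $\mathcal E_{\rm obj}(\alpha)=\alpha^{2d/(d+1)+o(1)}$.*

### 3.1 Upper bounds from near ties (Section 4)

A displacement is detected when it reverses a comparison of small margin. A Fourier estimate shows that every object takes part in many such comparisons at any scale well above $t_\alpha$. Since all points move at once, the other two points in a comparison could compensate for the object's motion. We exclude this by rescaling the displacements and passing to a limit, which must be an infinitesimal similarity. The result is Theorem 2.

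### 3.2 Lower bounds from sets without near ties (Section 5)

Rational points and rational hyperplanes of bounded height have the cardinality and separation suggested by $t_\alpha$. However, they have exact incidences and leave holes much wider than their typical spacing. We replace them by projections of a random lattice of high dimension and its dual. This makes all inner products close to integers. We then use small shifts to move every inner product away from the integers. The construction is Theorem 4, and it yields the lower bound for objects in Theorem 3.

## 4 Error upper bounds

**Theorem 2 (Upper bound).** *There are $\alpha_0,C>0$, depending only on $\Omega$, such that the following holds for $\alpha\le\alpha_0$. For every $\alpha$-dense configuration and every equivalent configuration, some similarity $S$ satisfies*
$$\max_j|Sy_j'-y_j|\le Ct_\alpha,\qquad \max_i|Sx_i'-x_i|\le C\alpha .$$

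The bound covers every point, including those on the boundary, and allows arbitrarily uneven samples. Its constants come from compactness and are not explicit. Taking the individuals to be the objects gives the following.

**Corollary 1 (Triplet embedding).** *If $(y_j)$ is $\alpha$-dense in $\Omega$, with $\alpha\le\alpha_0$, and $(y_j')$ has the same triplet comparisons, then $\max_j|Sy'_j-y_j|\le C\alpha^{2d/(d+1)}$ for some similarity $S$.*

Because $2d/(d+1)>1$, this also improves the $O(\alpha)$ bound of [AC17] for quadruple comparisons on convex domains.

### 4.1 Consistency and near ties

The proof uses three results, which are proved in Appendix B. The first locates individuals from objects.

**Lemma 1.** *Fix a ball $B\subset\Omega$. Suppose a configuration equivalent to an $\alpha$-dense one has $|y_j'-y_j|\le r$ whenever $y_j\in B$. If $r+\alpha\le c$, then $|x_i'-x_i|\le C(r+\alpha)$ for all $i$.*

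The other two concern a sequence of $\alpha$-dense configurations with $\alpha\to0$, each paired with an equivalent configuration. We suppress the sequence index and pass to subsequences freely.

**Proposition 1 (Consistency).** *There are similarities $S$ with $\max_j|Sy_j'-y_j|\to0$.*

In the position of an individual, $[x]$ denotes the individual nearest to $x\in\Omega$. In the position of an object, $[w]$ denotes the nearest object. Among equally near points we take the one of smallest index.

A *tie* is a triple $(z,y_0,y)$ with $z,y\in\operatorname{int}\Omega$, $y_0\in\Omega\setminus\{y\}$ and $G(z,y_0,y)=0$.

**Lemma 2 (Near ties).** *Fix a tie $(z,y_0,y)$, a sign $\sigma$, and a sequence of objects $y_j\to y_0$. Let $s\to0$ with $s/t_\alpha\to\infty$.*

*(a) For each neighborhood $O$ of $y$, every sufficiently small neighborhood $O'$ of $z$ has the following property. Suppose measurable sets $A\subset O'$ have volume bounded away from zero, and measurable sets $B\subset O$ satisfy $\operatorname{vol}(O\setminus B)\to0$. Then, along a subsequence, there are $x\in A$ and $w\in B$ with*
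$$0<\sigma G([x],y_j,[w])\le s .$$

*(b) The same holds with $O$ a neighborhood of $z$, $O'$ a neighborhood of $y$, $x\in B$ and $w\in A$.*

### 4.2 Proof of Theorem 2

By Lemma 1 it suffices to treat the objects. If their bound fails, there is a sequence with $\alpha\to0$ for which
$$r=\inf_S\max_j|Sy_j'-y_j|\quad\text{satisfies}\quad r/t_\alpha\to\infty .$$
Proposition 1 gives $r\to0$. After applying a similarity, write
$$y_j'=y_j+rv_j,\quad |v_j|\le2,\qquad x_i'=x_i+ru_i .$$
Extend $u$ and $v$ to functions on $\Omega$ by using the nearest individual and nearest object. We apply Lemma 2 with $s=\sqrt{rt_\alpha}=o(r)$.

**Step 1: Most individuals move by $O(r)$.** We claim that $\operatorname{vol}\{|u|>3\}\to0$. Otherwise, compactness gives an interior point $z$ and a unit vector $e$ with the following property. For every neighborhood of $(z,e)$, the set of $x$ with $|u(x)|>3$ and $(x,u(x)/|u(x)|)$ in that neighborhood has volume bounded away from zero.

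Take such a set as $A$ in Lemma 2(a), with $B=O$, $\sigma=-1$ and the tie $(z,z-\rho e,z+\rho e)$ for a small fixed $\rho$. We obtain a comparison with margin in $[-s,0)$. The bracket in (1) is at least $6\rho-2\rho-2\rho$, up to an error that can be made smaller than $\rho$ by shrinking the neighborhoods. The primed margin is therefore positive, contradicting equivalence.

**Step 2: The limiting displacements are single-valued.** Let $x$ be uniform in $\Omega$. Along a subsequence, the laws of $(x,u(x))$ and $(x,v(x))$ converge to compactly supported laws. Denote the fibers of their supports over $x$ by $U_x$ and $V_x$. We may also assume that the finite sets $\{(y_j,v_j)\}$ converge in Hausdorff distance, and denote the fibers of the limit by $W_x$. All these fibers are nonempty and compact, and $V_x\subset W_x$.

Fix a tie $(z,y_0,y)$ and put
$$\mathcal L(u,v_0,v)=u\cdot(y-y_0)+v\cdot(z-y)-v_0\cdot(z-y_0).$$
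We claim that, for each sign $\sigma$ and each $v_0\in W_{y_0}$:

1. for every $u\in U_z$, some $v\in V_y$ has $\sigma\mathcal L\ge0$;
2. for every $v\in V_y$, some $u\in U_z$ has $\sigma\mathcal L\ge0$.

Suppose the first claim fails. Then $\sigma\mathcal L(u,v_0,\cdot)\le-\eta<0$ on $V_y$. Fix $\eta'>0$. By compactness of the support, if $O$ is a small enough neighborhood of $y$, then
$$B=\{w\in O:\operatorname{dist}(v(w),V_y)<\eta'\}$$
fills all but $o(1)$ of $O$. The set $A=\{x\in O':|u(x)-u|<\eta'\}$ has volume bounded away from zero, because $(z,u)$ is in the support. Choose objects with $(y_j,v_j)\to(y_0,v_0)$.

For $\eta',O,O'$ small enough, Lemma 2(a) and (1) give a comparison with $\sigma G>0$ whose primed value is at most $s-\eta r<0$. This is a contradiction. The second claim follows in the same way from Lemma 2(b).

Let $\omega_U,\omega_V,\omega_W$ be the maximum minus the minimum of the respective terms of $\mathcal L$ over $U_z,V_y,W_{y_0}$. Adding the inequalities for the two signs, the claims give
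$$\omega_V\ge\omega_U+\omega_W,\qquad \omega_U\ge\omega_V+\omega_W .$$
Hence $\omega_W=0$.

For fixed $y_0\in\Omega$, we may take any interior $y\ne y_0$ and $z=(y_0+y)/2$. The resulting vectors $z-y_0$ span $\mathbb R^d$, so $W_{y_0}$ is a single point $g(y_0)$. The function $g$ has a compact graph and is thus continuous. Moreover,
$$\max_j|v_j-g(y_j)|\to0.\tag{2}$$

Now $\omega_V=0$, so $\omega_U=0$. Using ties $(z,z-h,z+h)$, we find that $U_z=\{f(z)\}$ for a continuous function $f$ on the interior. The claims then show that $\mathcal L=0$ at every tie.

**Step 3: The limit is an infinitesimal similarity.** The identity $\mathcal L=0$ says that
$$h\mapsto\big(g(z+h)-f(z)\big)\cdot h$$
depends only on $|h|$ for small $h$. This property survives mollifying $f$ and $g$ with the same kernel, so suppose first that they are smooth.

The quadratic Taylor term is radial, so $h^\top Dg(z)h=\lambda(z)|h|^2$. The cubic term vanishes, so $(\nabla\lambda\cdot h)|h|^2=0$. Thus $\lambda$ is constant and $g(y)-\lambda y$ has a skew-symmetric derivative. Its second derivatives vanish, since they are symmetric in one pair of indices and antisymmetric in another. Removing the mollification, we obtain
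$$g(y)=(\lambda I+M)y+b\quad\text{on }\Omega,\qquad M^\top=-M .$$

By (2), the similarity $Sy=e^{-r(\lambda I+M)}y-rb$ satisfies $\max_j|Sy_j'-y_j|=o(r)$. This contradicts the definition of $r$. ∎

## 5 Information-theoretic lower bounds

Say that $\Omega$ has an *acute vertex* if, after translation, $0\in\Omega$ and $x\cdot y\ge\beta|x||y|$ for all $x,y\in\Omega$ and some $\beta>0$. A regular simplex has this property with $\beta=1/2$.

**Theorem 3 (Lower bounds).** *For all sufficiently small $\alpha$:*

*(a) $\mathcal E_{\rm ind}(\alpha)\ge c\alpha$.*

*(b) $\mathcal E_{\rm obj}(\alpha)\ge c\alpha^2$, even for triplet embedding.*

*(c) If $\Omega$ has an acute vertex, then $\mathcal E_{\rm obj}(\alpha)\ge\alpha^{2d/(d+1)+\varepsilon}$ for every $\varepsilon>0$ and $\alpha\le\alpha_0(\varepsilon,\Omega)$.*

Each part gives two $\alpha$-dense configurations with identical rankings, so the bounds apply to every estimator. Part (c) shows that no larger exponent can replace $2d/(d+1)$ in Theorem 2. It relies on the following construction.

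**Theorem 4 (Dense sets without near incidences).** *For every $\varepsilon>0$ and all sufficiently small $\delta$, there are $\delta$-dense sets $P,L\subset\mathbb S^d$ with*
$$|p\cdot\ell|\ge\delta^{2d/(d+1)+\varepsilon}\qquad\text{for all }p\in P,\ \ell\in L.$$

### 5.1 Proof of Theorem 3

In each part we move a single point. The unmoved points of the same kind include $d+1$ points near the vertices of a fixed simplex. An affine map displacing these by at most $\eta$ displaces all of $\Omega$ by at most $C\eta$. So the error after alignment is at least a constant times the distance moved.

**(a)** Fix an interior point $z$ and a unit vector $e$. Choose $\alpha$-dense objects whose distances from $z$ are multiples of $\alpha/2$. To any $\alpha$-dense set of individuals, add $z+\tau e$. For all $0<\tau\le\alpha/5$, this individual ranks the objects first by distance from $z$ and then by decreasing $e\cdot y$. Compare $\tau=\alpha/5$ with $\tau=\alpha/10$.

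**(b)** Take $h\mathbb Z^d\cap\Omega$ with $h=c\alpha$, and displace a point well inside $\Omega$ by $\tau e_1$. Every margin has the form $G_0+G_1\tau+G_2\tau^2$, where $G_0\in h^2\mathbb Z$, $G_1\in2h\mathbb Z$, $|G_1|\le C$ and $|G_2|\le1$. Its sign is therefore constant for $0<\tau\le ch^2$.

**(c)** Take $P,L$ from Theorem 4 and write $t\le\delta$ for its lower bound. Define
$$x(p)=\bar p/p_{d+1},\qquad y(\ell)=-2\ell_{d+1}\bar\ell/|\bar\ell|^2,$$
where a bar denotes all coordinates but the last. These maps recover $x$ from the direction of $(x,1)$, and $y\neq0$ from the direction of $(2y,-|y|^2)$. They are uniformly Lipschitz near the directions arising from $\Omega$.

Keep as individuals and objects those $x(p)$ and $y(\ell)$ that lie in $\Omega$ and have norm at least $\delta$. Every point at distance $C\delta$ or more from the boundary is within $O(\delta)$ of a kept point of each kind. By convexity, the configuration is $O(\delta)$-dense.

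Add an object at $0$. For an individual $x$ and another object $y$,
$$G(x,0,y)=(x,1)\cdot(2y,-|y|^2),\qquad\text{so}\qquad |G(x,0,y)|\ge2|y|t.$$
If $|y|\ge\beta|x|$, this is at least $\beta|x|t$. If $|y|<\beta|x|$, acuteness gives
$$G(x,0,y)\ge2\beta|x||y|-|y|^2\ge\beta|x||y|\ge\beta|x|t .$$
Moving the added object to a point $v\in\Omega$ with $|v|=\beta t/4$ changes this margin by at most $3|x||v|<\beta|x|t$. No ranking changes. Take $\delta=c\alpha$ and decrease $\varepsilon$ to absorb constants. ∎

### 5.2 Proof of Theorem 4

We use two results from the geometry of numbers.

**Mean value theorem [Sie45, Rog55].** Let $\Gamma\subset\mathbb R^N$ be a Haar-random lattice of covolume one, and let $1\le k<N$. The expected number of linearly independent ordered $k$-tuples in $\Gamma\cap B$ is $\operatorname{vol}(B)^k$ for every Borel set $B$. The dual lattice $\Gamma^*$ has the same distribution as $\Gamma$.

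**Transference [Hås88].** For a full-rank lattice $\Lambda$ in a $q$-dimensional Euclidean space and any point $z$, some nonzero $\xi\in\Lambda^*$ satisfies
$$\operatorname{dist}(z,\Lambda)\le C_q\operatorname{dist}(\xi\cdot z,\mathbb Z)/\|\xi\|_* .$$
In particular, if $z$ is orthogonal to all dual vectors of norm at most $M$, then $\operatorname{dist}(z,\Lambda)\le C_q/M$.

In our construction, each vector selects one of $m$ shifts. It also selects its inner products modulo one with the other side's $m$ shifts, subject to a bounded number of linear constraints. The next lemma, proved in Appendix C, makes these choices compatible.

**Lemma 3 (Compatible choices).** *For every $K$ there are $m$ and $c_0>0$ with the following property. To every subspace $U\subset\mathbb R^m$ of codimension at most $K$, one can assign indices $i(U),j(U)\in\{1,\dots,m\}$ and vectors $\phi(U),\phi'(U)\in U$ with maximum norms in $[c_0,1/4]$, such that*
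$$\big|\phi(U)_{j(V)}+\phi'(V)_{i(U)}\big|\ge c_0\qquad\text{for all such }U,V.$$

**Parameters.** It suffices to obtain the exponent $2d/(d+1)+O(\varepsilon)$ for small $\varepsilon$. Choose integers
$$k\ge(d+2)/\varepsilon,\qquad N>2k(d+2)/\varepsilon .$$
Take $m,c_0$ from Lemma 3 with $K=2k$. Set $\eta=c_0/10$ and $M=C_{N+m}/\eta$. All of these are constants. For large $R$, put
$$s=R^{-1+\varepsilon},\qquad w=R^{(-1+2\varepsilon)/d}\ge s .$$
Let $\Theta$ be a $ws$-net of $\mathbb S^d$ with $|\Theta|\le CR^{d+1}$.

Write vectors of $\mathbb R^N$ as $\gamma=(\gamma_1,\gamma_2)$ with $\gamma_1\in\mathbb R^{d+1}$. Given $\theta\in\Theta$, the superscript $\perp$ denotes projection orthogonal to $\theta$.

**Step 1: Choosing the lattice.** The symmetric convex body
$$B_\theta=2mM\cdot\{\gamma:\ |\theta\cdot\gamma_1|\le s,\ |\gamma_1^\perp|\le1/w,\ |\gamma_2|\le1\}$$
has volume $Csw^{-d}=CR^{-\varepsilon}$. Let $\kappa=R^{-(d+2)/N}$. By the mean value theorem, each of the following has probability $O(R^{-d-2})$:

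- $B_\theta$ contains $k$ independent vectors of $\Gamma$;
- $\kappa B_\theta$ contains a nonzero vector of $\Gamma$.

If neither occurs, the points of $\Gamma\cap B_\theta$ span fewer than $k$ dimensions and are $\kappa$-separated in the norm defined by $B_\theta$. Their number is then at most $(3/\kappa)^k\le R^{\varepsilon/2}$. By a union bound we can fix $\Gamma$ with
$$|\Gamma\cap B_\theta|,\ |\Gamma^*\cap B_\theta|\le R^{\varepsilon/2}\qquad\text{for all }\theta\in\Theta.\tag{3}$$

**Step 2: Choosing the shifts.** Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from the ball of radius $s$ in $\mathbb R^{d+1}$. Write $\sigma(n)=\sum_jn_j\sigma_j$. Call $n\in\mathbb Z^m$ *resonant* for $\theta$ if $|n|\le M$ and
$$|\theta\cdot(\gamma_1^*-\sigma(n))|\le M/R\quad\text{for some }\gamma^*\in\Gamma^*\cap B_\theta .$$
By (3), resonance confines $\theta\cdot\sigma(n)/s$ to a fixed set of measure $O(R^{-\varepsilon/2})$.

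For $2k$ linearly independent integer vectors $n$, these variables have a bounded joint density. They are therefore all resonant with probability $O(R^{-\varepsilon k})=O(R^{-d-2})$. There are only constantly many such tuples. We can thus fix the shifts so that, for every $\theta\in\Theta$, the orthogonal complement $U_\theta$ of the resonant vectors has codimension at most $2k$.

Exchanging $\Gamma$ and $\Gamma^*$ gives shifts $\tau_1,\dots,\tau_m$ and subspaces $V_\theta$ with the same properties.

**Step 3: Prescribing inner products.** We claim that, for every $\theta\in\Theta$ and $\phi\in U_\theta$, some $\gamma\in\Gamma$ satisfies
$$|\gamma_1|\le R,\quad|\gamma_1^\perp|\le w,\quad|\gamma_2|\le\eta,\quad \operatorname{dist}(\sigma_j\cdot\gamma_1-\phi_j,\mathbb Z)\le\eta\ \text{ for all }j.\tag{4}$$

Consider the lattice
$$\Lambda=\big\{\big(\gamma_1,\gamma_2,(\sigma_j\cdot\gamma_1-h_j)_j\big):\gamma\in\Gamma,\ h\in\mathbb Z^m\big\}$$
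with the Euclidean norm
$$\|(a,b,\phi)\|^2=(\theta\cdot a)^2/R^2+|a^\perp|^2/w^2+|b|^2+|\phi|^2 .$$
Its dual consists of the vectors $(\gamma_1^*-\sigma(n),\gamma_2^*,n)$ with $\gamma^*\in\Gamma^*$ and $n\in\mathbb Z^m$. If such a vector has dual norm at most $M$, then
$$|n|,|\gamma_2^*|\le M,\qquad|\theta\cdot(\gamma_1^*-\sigma(n))|\le M/R,\qquad|(\gamma_1^*-\sigma(n))^\perp|\le M/w .$$
Since $|\sigma(n)|\le mMs$, it follows that $\gamma^*\in B_\theta$ and that $n$ is resonant. Hence $(0,0,\phi)$ is orthogonal to all these dual vectors. By transference it lies within $\eta$ of $\Lambda$, which proves (4).

The same claim holds for $\Gamma^*$, the shifts $\tau_i$ and the subspaces $V_\theta$.

**Step 4: The two sets.** For $\theta\in\Theta$, take $\gamma\in\Gamma$ satisfying (4) with $\phi(U_\theta)$, and $\gamma^*\in\Gamma^*$ satisfying its counterpart with $\phi'(V_\theta)$. Put
$$p_\theta=\gamma_1+\tau_{i(U_\theta)},\qquad \ell_\theta=\gamma_1^*+\sigma_{j(V_\theta)} .$$

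Some coordinate of $\phi(U_\theta)$ has absolute value in $[c_0,1/4]$, so (4) forces $|\gamma_1|\ge c_0/(2s)$. Also $|p_\theta^\perp|\le2w$. Thus $p_\theta$ makes an angle $O(ws)$ with $\theta$ or $-\theta$, and the same is true of $\ell_\theta$. The sets
$$P=\{\pm p_\theta/|p_\theta|\},\qquad L=\{\pm\ell_\theta/|\ell_\theta|\}$$
are therefore $\delta$-dense for
$$\delta=Cws=CR^{-(d+1)/d+\varepsilon(1+2/d)} .$$

Consider any $p=\gamma_1+\tau_i$ and $\ell=\gamma_1^*+\sigma_j$, with associated vectors $\phi$ and $\phi'$. Then
$$p\cdot\ell=\gamma\cdot\gamma^*-\gamma_2\cdot\gamma_2^*+\sigma_j\cdot\gamma_1+\tau_i\cdot\gamma_1^*+\tau_i\cdot\sigma_j .$$
The first term is an integer. So, modulo one, $p\cdot\ell$ is within $\eta^2+2\eta+s^2<c_0/2$ of $\phi_j+\phi_i'$. By Lemma 3, the latter has absolute value in $[c_0,1/2]$. Hence $|p\cdot\ell|\ge c_0/2$.

Both vectors have norm at most $2R$. After normalization, their inner product has absolute value at least $c_0/(8R^2)=\delta^{2d/(d+1)+O(\varepsilon)}$. ∎

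# Appendices

## A Other related work

**Ordinal embedding and unfolding.** Shepard [She66] studied uniqueness in the continuum, and Kleindessner and von Luxburg [KL14] proved consistency for finite samples. Coda and Arias-Castro [CA26] study uniqueness on the sphere. Error bounds are available under known noise models, for triplets [JJN16] and for unfolding [CYZ21]. Massimino and Davenport [MD21] locate one individual from comparisons of known random objects. Our setting has neither a noise model nor known positions.

**Incidence estimates.** Lemma 4 below is a form of the high–low method, which goes back to Roth [Rot72] and was developed in [GSW19, CPZ25]. Its exponent comes from the classical smoothing of the Radon transform, as does the threshold $(d+1)/2$ in work on distance sets [MS99]. We claim no novelty for that method. The rescaling argument in Section 4.2 follows the improvement-of-flatness scheme of regularity theory.

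**Projected lattices.** The fact that projections of dual lattices have nearly integral inner products is basic to Meyer's theory of model sets [Mey72]. Empty strips in such sets are studied in [ASW22]. The random matrix in Lemma 3 is a bipartite version of Erdős's tournaments in which every small set is dominated by one vertex [Erd63].

## B Deferred proofs from Section 4

### B.1 Proof of Lemma 1

Let $B$ have radius $\rho$, and suppose $u=x_i'-x_i\ne0$. Since $d\ge2$, there is a point $z$ within $\rho/4$ of the center of $B$ and at least $\rho/4$ from the line $x_i+\mathbb Ru$. Hence some unit vector $e\perp(z-x_i)$ has $e\cdot u\ge c|u|$.

Choose objects $y_0$ and $y$ within $\alpha$ of $z+(K\alpha-\rho/4)e$ and $z+(K\alpha+\rho/4)e$, respectively. They lie in $B$ for small $\alpha$, and
$$G(x_i,y_0,y)=(2x_i-y_0-y)\cdot(y-y_0)=-K\rho\alpha+O(\alpha+K\alpha^2).$$
For a large constant $K$, this margin is negative and at least $-C\alpha$. Equivalence and (1) give $u\cdot(y'-y_0')\le C(r+\alpha)$. The left side is at least $(c\rho/2-2\alpha-2r)|u|$, which proves the lemma. ∎

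### B.2 Proof of Proposition 1

Lift individuals to $X=(x,1)$ and objects to $Y=(2y,-|y|^2)$, and lift primed points in the same way. Then $G(x,y_0,y)=X\cdot(Y-Y_0)$.

**Step 1: Signs of linear dependences.** Suppose $d+2$ individuals converge to interior points whose lifts $X_a$ span $\mathbb R^{d+1}$. Let $\sum_ac_aX_a=0$ be their nontrivial dependence. We claim:

> $(*)$ Eventually, every nontrivial dependence $\sum_ac_a'X_a'=0$ has the signs of $c$, or those of $-c$, on the support of $c$.

Otherwise, since that support has at least two elements, there are signs $\sigma_a\in\{\pm1\}$ such that $\sigma_ac_a'\ge0$ for all $a$ while $\sigma_ac_a$ takes both signs. Pass to a subsequence on which $\sigma$ is fixed. The space $c^\perp$ contains a vector with signs $\sigma$, so some affine function has these signs at the limit points.

If $\sigma$ is not constant, the zero set of this function meets the interior of $\Omega$, and is the bisector of two interior points. Objects converging to these two points give, by equivalence, a linear functional with signs $\sigma$ on the $X_a'$. If $\sigma$ is constant, plus or minus the last coordinate is such a functional. In either case the functional is positive on $\sum_ac_a'X_a'=0$, a contradiction.

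**Step 2: Recovering individuals projectively.** Fix an open simplex $\Delta$ with interior vertices, whose lifts are $E_0,\dots,E_d$. Let $E_a'$ be the primed lifts of individuals converging to these vertices.

Suppose $x_i\to x\in\Delta$, and write $X=\sum_a\pi_aE_a$. By $(*)$, eventually the $E_a'$ form a basis and $X_i'=\sum_a\pi_a'E_a'$ with all $\pi_a'>0$. For $1\le a\le d$, define
$$\lambda_a(x)=\log(\pi_a/\pi_0),\qquad\lambda_a'(i)=\log(\pi_a'/\pi_0').$$
For a second such point $\tilde X$, and any $b$, there is a dependence
$$\tilde X/\tilde\pi_b-X/\pi_b=\sum_{a\ne b}(\tilde\pi_a/\tilde\pi_b-\pi_a/\pi_b)E_a ,$$
and likewise with primes. By $(*)$, strict inequalities between values of $\lambda_a$, or of $\lambda_a-\lambda_b$, eventually hold for the primed values too.

Let $F_a(s)$ be the value of $\lambda_a'$ at the individual nearest to the point with $\lambda=se_a$. Take $a\ne b$ and intervals with $0<s_2-s_1<t_2-t_1$. For small $\eta$, compare two points whose $(a,b)$-coordinates are $(s_1-\eta,t_1+\eta)$ and $(s_2+\eta,t_2-\eta)$. The second has smaller $\lambda_a-\lambda_b$. The preserved inequalities give, eventually,
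$$0<F_a(s_2)-F_a(s_1)<F_b(t_2)-F_b(t_1).$$
Applying this twice covers $a=b$ as well.

Thus shorter intervals have smaller increments. By splitting two fixed intervals into equal pieces, we see that the ratio of their increments tends to the ratio of their lengths. Rescale the basis vectors so that $F_a(0)=0$, and put $\gamma=F_1(1)>0$. We obtain
$$\lambda_a'(i)=\gamma\,(\lambda_a(x)+o(1))\qquad\text{whenever }x_i\to x\in\Delta.\tag{5}$$

We next show that $\gamma\to1$. Normalize vectors to have zeroth coordinate one. Let $A,B,H$ have remaining coordinates
$$(2,1,1,\dots,1),\qquad(1,2,1,\dots,1),\qquad(h,h,1,\dots,1),$$
where $h\in(1,2)\setminus\{3/2\}$. Then
$$H=(2-h)A+(h-1)B+(2h-3)E_1 .$$
Apply $(*)$ to $A,B,H,E_1,E_3,\dots,E_d$. In the plane of coordinates $1$ and $2$, the point $H'$ lies above the negatively sloped line $A'B'$ if $h>3/2$, and below it if $h<3/2$.

By (5), both coordinates of $H'$ are $(h+o(1))^\gamma$. Both coordinates of the midpoint of $A'B'$ are $(M_\gamma+o(1))^\gamma$, where $M_\gamma=((1+2^\gamma)/2)^{1/\gamma}$. Letting $h$ approach $3/2$ from each side gives $M_\gamma\to3/2$. Power means increase strictly with their exponent, so $\gamma\to1$.

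Let $T$ be the linear map taking the rescaled $E_a'$ to $E_a$. Then $TX_i'$ is a positive multiple of $X+o(1)$ whenever $x_i\to x\in\Delta$.

**Step 3: Recovering objects in $\Delta$.** Put $Z_j=T^{-\top}Y_j'$. Suppose two objects converge to distinct points $y,\tilde y\in\Delta$. Their bisector crosses $\Delta$. By Step 2 and equivalence, any limit of $(Z-\tilde Z)/|Z-\tilde Z|$ defines an affine function on $\Delta$ that is nonnegative on the side of $y$ and nonpositive on the other side. This limit is therefore the direction of $Y-\tilde Y$.

Three distinct points of a paraboloid are never collinear. So triangles formed by the $Z_j$ are asymptotically homothetic to the corresponding triangles of lifts. Fix three reference objects with distinct limits, and rescale and translate so that their $Z$-vectors converge to their lifts. Every other convergent object forms a nondegenerate triangle with two of them. We obtain invertible affine maps $\mathcal A$ with
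$$\mathcal AY_j'\to Y\qquad\text{whenever }y_j\to y\in\Delta.$$

The paraboloid is the zero set of $q(Y)=Y_{d+1}+|\bar Y|^2/4$. Any limit of the normalized quadratics $q\circ\mathcal A^{-1}$ vanishes on an open piece of the paraboloid, and is thus a multiple of $q$. Suitable multiples $\tilde q$ of $q\circ\mathcal A^{-1}$ therefore converge to $q$.

The quadratic part of $\tilde q$ has rank $d$. It equals $|\Pi Y|^2/4$ for matrices $\Pi$ converging to the projection $Y\mapsto\bar Y$. Using the affine part of $\tilde q$ as a last coordinate, we obtain affine maps $\mathcal B\to\mathrm{id}$ with $\tilde q=q\circ\mathcal B$.

Now $q\circ\mathcal B\mathcal A$ is a multiple of $q$. Comparing quadratic parts shows that the first $d$ coordinates of $\mathcal B\mathcal AY$ are a similarity applied to $\bar Y$. After applying the corresponding similarity to the primed configuration, $y_j'-y_j\to0$ uniformly over objects in a fixed closed ball $B\subset\Delta$.

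**Step 4: The remaining objects.** Lemma 1 now gives $\max_i|x_i'-x_i|\to0$. Suppose $y_j\to y\in\Omega$, and take $w\ne y$ in the interior of $B$. Compare $y_j$ with an object converging to $w$, using individuals just to either side of $z=(y+w)/2$. Equivalence gives $|z-y_j'|\to|z-y|$. This holds for an open set of points $z$, so $y_j'\to y$. Compactness of $\Omega$ makes the convergence uniform. ∎

### B.3 Proof of Lemma 2

For $x=(\bar x,x_d)$ and $h=(a,b)$ in $\mathbb R^{d-1}\times\mathbb R$, let $\Phi(x,h)=x_d+a\cdot\bar x-b$. Choose a smooth function $\psi$, compactly supported in the open interval between $0$ and $\sigma$, with integral one and vanishing moments of orders $1,\dots,d$.

**Lemma 4.** *Let $\mu,\nu$ be measures supported in a fixed bounded subset of $\mathbb R^d$. Suppose each gives mass at most $C(\rho+\alpha)^d$ to every ball of radius $\rho$. Then*
$$I(s)=\iint s^{-1}\psi(\Phi/s)\,d\mu\,d\nu\quad\text{satisfies}\quad|I(s)-I(2s)|\le Cs^{(d-1)/2}(1+\alpha/s)^d\quad\text{for }0<s\le1 .$$

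*Proof.* Put $k(u)=\psi(u)-\psi(u/2)/2$ and $H(h)=\int s^{-1}k(\Phi/s)\,d\mu$, so that $I(s)-I(2s)=\int H\,d\nu$. The transform $\hat k$ decays rapidly and vanishes to order at least $d$ at zero.

Apply Plancherel in $b$, with dual variable $\tau$, and substitute $\omega=(\tau a,\tau)$. This gives
$$\int_{|a|\le C}|H|^2\le C\int_{|\omega|\le C|\omega_d|}\frac{|\hat k(s\omega_d)|^2}{|\omega_d|^{d-1}}|\hat\mu(\omega)|^2d\omega\le Cs^{d-1}\int\frac{|\hat\mu(\omega)|^2}{(1+s|\omega|)^{2d}}\,d\omega .$$

Averaging $\mu$ over balls of radius $c/T$ produces a function with bounded integral and supremum at most $C(1+\alpha T)^d$. By Plancherel,
$$\int_{|\omega|\le T}|\hat\mu|^2\le C(1+\alpha T)^d.$$
Summing over dyadic $T\ge1/s$ gives
$$\int_{|a|\le C}|H|^2\le Cs^{d-1}(1+\alpha/s)^d .$$

The same bound holds for $s^{|\iota|}\partial^\iota H$ for all multi-indices with $|\iota|\le d$. Indeed, differentiation only replaces $k$ by a derivative and multiplies $\mu$ by a bounded monomial. On a cube $Q$ of side $s$, the Sobolev inequality gives
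$$\sup_Q|H|^2\le Cs^{-d}\sum_{|\iota|\le d}\int_Q\big|s^{|\iota|}\partial^\iota H\big|^2,$$
while $\nu(Q)\le C(s+\alpha)^d$. Summing over cubes yields $\int|H|^2d\nu\le Cs^{d-1}(1+\alpha/s)^{2d}$. Cauchy–Schwarz completes the proof. ∎

We now prove Lemma 2(a). Choose coordinates in which $y-y_0$ points along $e_d$. For $w$ near $y$,
$$G(x,y_j,w)=2(w-y_j)_d\,\Phi(x,h(w)),\qquad h(w)=\left(\frac{\bar w-\bar y_j}{(w-y_j)_d},\ \frac{|w|^2-|y_j|^2}{2(w-y_j)_d}\right).$$
The prefactor is positive and bounded. The map $h$ is a local diffeomorphism, uniformly along the sequence, since $w$ is recovered by reflecting $y_j$ in the hyperplane $\Phi(\cdot,h)=0$.

Choose a continuous $\chi\ge0$ with small compact support in $O$ and $\chi(y)>0$. Let $\mu$ be the image of $\mathbf 1_A\,dx$ under $x\mapsto[x]$. Let $\nu$ be the image of $\chi\mathbf 1_B\,dw$ under $w\mapsto h([w])$. Rounding moves points by at most $\alpha$, so Lemma 4 applies.

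Along a subsequence, $\mu$ converges weakly to a nonzero bounded density $f$ supported in $\overline{O'}$. The measure $\nu$ converges to a continuous density $g$ that is positive at the bisector of $y_0$ and $y$. The image of $f\otimes g$ under $\Phi$ has the continuous density
$$D(u)=\int f(x)\int g(a,x_d+a\cdot\bar x-u)\,da\,dx .$$
Since $z$ lies on that bisector, $D(0)>0$ when $O'$ is small enough.

Decrease $s$ by a bounded factor, to absorb the prefactor in $G$ and to make $s$ a power of two. For a fixed power of two $s_0$, summing Lemma 4 gives
$$|I(s)-I(s_0)|\le Cs_0^{(d-1)/2}+C\alpha^ds^{-(d+1)/2}.$$
The last term equals $C(t_\alpha/s)^{(d+1)/2}$ and tends to zero. Also $I(s_0)\to\int\psi(u)D(s_0u)\,du$. Letting $s_0\to0$ shows that $I(s)\to D(0)>0$. Some pair in the supports of $\mu$ and $\nu$ therefore has $0<\sigma\Phi<s$, as required.

For part (b), use $\chi\mathbf 1_B$ near $z$ and $\mathbf 1_A$ near $y$. Now $f$ is continuous and positive at $z$, and
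$$D(u)=\int g(a,b)\int f(\bar x,b-a\cdot\bar x+u)\,d\bar x\,da\,db$$
is again continuous and positive at zero. The rest of the argument is unchanged. ∎

## C Deferred proofs from Section 5

### C.1 Proof of Lemma 3

For large $m$ there is a matrix $T\in\{0,1\}^{m\times m}$ with the following properties:

- for any $K$ columns, some row is $0$ on all of them;
- for any $K$ rows, some column is $1$ on all of them;
- no row is entirely $0$ and no column is entirely $1$.

Indeed, a uniformly random matrix fails with probability at most $2m^K(1-2^{-K})^m+2m2^{-m}$. Set
$$\lambda=\frac1{4m3^K},\quad c_0=\frac{\lambda}{2\cdot3^K},\quad \mathcal A=\{2^u\lambda:0\le u\le K\},\quad\mathcal B=\{3^v\lambda:0\le v\le K\}.$$
For distinct pairs $(a,b)\in\mathcal A\times\mathcal B$, the ratios $b/a$ differ by at least $3^{-K}$, and so do the ratios $a/b$.

Given $U$, pass to a subspace of codimension exactly $K$ and write it as the kernel of a $K\times m$ matrix. Let $S_U$ index a $K\times K$ minor of largest absolute determinant. By Cramer's rule, any assignment of values in $[0,1]$ outside $S_U$ extends to a vector of $U$ with maximum norm at most $m$.

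Choose a row $i=i(U)$ of $T$ that vanishes on $S_U$, and $h\in U$ with $h_j=T_{ij}$ for $j\notin S_U$. For each $j\in S_U$, at most one pair $(a,b)$ has $|h_j+b/a|<3^{-K}/2$. Since $|\mathcal A|=K+1$, some $a\in\mathcal A$ satisfies
$$|ah_j+b|\ge c_0\qquad\text{for all }j\in S_U,\ b\in\mathcal B .$$
Put $\phi(U)=ah$.

Similarly, given $V$, choose a column $j=j(V)$ that equals one on $S_V$, and $h'\in V$ with $h_i'=1-T_{ij}$ for $i\notin S_V$. Choose $b\in\mathcal B$ with $|a+bh_i'|\ge c_0$ for all $i\in S_V$ and $a\in\mathcal A$. Put $\phi'(V)=bh'$.

Both $h$ and $h'$ have an entry equal to one, so the maximum norms of $\phi$ and $\phi'$ lie in $[\lambda,1/4]$. Finally, let $i=i(U)$ and $j=j(V)$.

*Case 1: $T_{ij}=1$.* Then $j\notin S_U$, so $\phi(U)_j=a$. If $i\notin S_V$, then $\phi'(V)_i=0$ and the sum is $a\ge c_0$. If $i\in S_V$, the choice of $b$ gives the bound.

*Case 2: $T_{ij}=0$.* Then $i\notin S_V$, so $\phi'(V)_i=b$. If $j\notin S_U$, then $\phi(U)_j=0$ and the sum is $b\ge c_0$. If $j\in S_U$, the choice of $a$ gives the bound. ∎
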